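\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\capa}{cap}

\begin{document}

\title{The Support Recovery Threshold of Every Sparse Regressor under Distributed Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $k$-sparse linear regression in dimension $p$ from $N$ samples, when an adversary may rewrite a fraction $\eps$ of every column of the covariate matrix and of the response. For independent sub-Gaussian covariates, Chen, Caramanis and Mannor showed that Robust Matching Pursuit finds the support if the nonzero coefficients are of order at least $\nu(\sqrt{\log p/N}+\eps\log p)$, where $\nu^2$ is the variance of the response. We determine the optimal threshold for each individual regressor. It is an explicit function of the sorted coefficients, the noise level, $\eps$ and $\log p/N$. A polynomial-time algorithm attains it for all $N\gtrsim k\log p$ and all $\eps$ below a constant, without knowing the sparsity or the noise level. For Gaussian data and at least $\log p$ corruptions per column we prove a converse at every regressor, which matches up to constant factors in the signal strength and in $\eps$. No logarithmic factor is lost. The threshold can be polynomially smaller than the earlier guarantees. It can also be $\sqrt k$ times larger than the sum of the thresholds for clean data and for infinitely many corrupted samples.
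\end{abstract}

\section{Introduction}

Large data sets are often assembled one variable at a time, with each column supplied by a different instrument or source. Errors then fall on individual entries. When there are many columns, even a small error rate in each of them can leave no sample intact, and methods that discard bad samples have nothing left to work with.

Chen, Caramanis and Mannor \cite{ccm} modeled this situation for sparse regression and called it \emph{distributed corruption}: an adversary rewrites a fraction $\eps$ of each column of $X$ and of $y$. Their algorithm, Robust Matching Pursuit (RoMP), computes a trimmed inner product of $y$ with each column. Put $\lambda=\sqrt{\log p/N}$ and $\nu^2=\|\beta^*\|_2^2+\sigma^2$, where $\beta^*$ is the regressor and $\sigma$ the noise level. Their main theorem rests on an error bound of order
\begin{equation}\label{eq:romp}
\nu\,(\lambda+\eps\log p)
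\end{equation}
in each coordinate. This gives support recovery when the nonzero coefficients exceed that level, and an $\ell_2$ error $\sqrt k$ times as large. They left open both an iterative version of the method and a converse.

The main loss in \eqref{eq:romp} is the factor $\nu$. While RoMP looks for a weak coefficient, all the strong ones act as noise. With clean data one would subtract them from $y$ and replace $\nu$ by $\sigma$. Under distributed corruption, however, each subtracted column brings its corrupted entries into the residual. How much should one subtract, and what accuracy is then possible?

We answer both questions. For a suitable depth $s$, one should subtract the $s$ strongest columns, subtract the following ones up to rank $s^2$ only where their entries are moderate, and leave the rest in the noise. We prove that no procedure does better, whatever the regressor.

{\bf Paper Contributions:}
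\begin{enumerate}
\item We define an explicit threshold $\tau(\beta,\eps)$, see \eqref{eq:tau}. For every $\beta$, an additional coefficient below this order cannot be located, even by a procedure that knows $\beta$ (Theorem~\ref{thm:lower}).
\item We give a polynomial-time algorithm that estimates all coefficients to this accuracy from $N\gtrsim k\log p$ samples (Theorem~\ref{thm:upper}). It produces simultaneous confidence intervals and selects no false variable. Its error is always $O(\nu(\lambda+\eps))$, so it implies the guarantees of RoMP.
\item We show that the gain over earlier guarantees can be polynomial, and that sampling error and corruption do not add. As few as $O(\log p)$ bad entries per column can raise the threshold by a factor $\sqrt k$ (Section~\ref{sec:examples}).
\end{enumerate}

\section{Problem Setup}

The regressor $\beta^*\in\R^p$ has at most $k$ nonzero entries, where $1\le k\le p$ and $p\ge2$. The authentic samples are
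\[
y_i=\langle x_i,\beta^*\rangle+\sigma e_i,\qquad i=1,\dots,N,
\]
with $\sigma\ge0$ and $\nu=(\|\beta^*\|_2^2+\sigma^2)^{1/2}>0$. Fix $\kappa\ge1$. Call a random variable $Z$ \emph{standard} if $\E Z=0$, $\E Z^2=1$ and $\E e^{uZ}\le e^{\kappa^2u^2/2}$ for all real $u$.

\begin{defn}[Sub-Gaussian design]
The entries $x_{il}$ are i.i.d.\ and standard. The $e_i$ are i.i.d., standard and independent of $X$. Both laws are unknown. In the \emph{Gaussian design} both are $\mc N(0,1)$.
\end{defn}

\begin{defn}[Distributed corruption]
An adversary who knows the authentic data, the parameters and the algorithm replaces at most $n_1$ entries of $y$, and at most $n_1$ entries of each column of $X$, by arbitrary numbers.
\end{defn}

For $\kappa=1$ this is the setting of \cite{ccm}, apart from normalization and a factor two in the budget. Throughout, $\eps=n_1/N$ and $\lambda=\sqrt{\log p/N}$.

\textbf{Goal:} For each regressor, find the smallest size at which a coefficient can be told apart from zero, and attain it with a single efficient algorithm.

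\begin{defn}[Effective noise and threshold]
Let $b_1\ge b_2\ge\cdots$ be the sorted absolute values of the entries of $\beta$, followed by zeros. For an integer $s\ge1$, the effective noise at depth $s$ is
\begin{equation}\label{eq:rho}
\rho_s(\beta)=\Big(\sigma^2+\sum_{l>s^2}b_l^2\Big)^{1/2}+\frac1s\sum_{s<l\le s^2}b_l\sqrt{\log\frac{es^2}{l}} .
\end{equation}
With $\sigma$ and $\lambda$ held fixed, the threshold is
\begin{equation}\label{eq:tau}
\tau(\beta,\eps)=\min_{1\le s\le1/\eps}\,(\eps s+\lambda)\,\rho_s(\beta).
\end{equation}
\end{defn}

\begin{rem}
We have $\sum_{l\le m}\log(em/l)\le2m$, and sorting does not increase Euclidean distances. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:rhofacts}
\rho_s(\beta)\le2\Big(\sigma^2+\sum_{l>s}b_l^2\Big)^{1/2},\qquad
|\rho_s(\beta)-\rho_s(\beta')|\le2\|\beta-\beta'\|_2 .
\end{equation}
\end{rem}

\section{Related Work}

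Most of the work following \cite{ccm} concerns corruption of whole rows. Gao \cite{gao} obtained minimax rates under Huber contamination. Efficient algorithms tolerate a constant fraction of bad rows when the number of samples is quadratic in $k$ \cite{bdls,lslc,ln}, and there is evidence that this cost is unavoidable \cite{bb}. With about $k\log p$ samples, Liu, Li and Caramanis \cite{llc} iterate a trimmed gradient step and obtain $\ell_2$ error $O(\sigma\sqrt k(\lambda+\eps\log(Np)))$ for $\eps\lesssim1/(\sqrt k\log(Np))$. These results remove the dependence on $\|\beta^*\|_2$ because most residuals are uncorrupted. That is false in the distributed model.

Entrywise contamination has a literature of its own; see \cite{alq} for the propagation of outliers, \cite{lohtan} for precision matrices and \cite{lprt} for means. The closest work to ours is that of Diakonikolas, Diakonikolas, Kane, Lee and Pittas \cite{ddklp}. They consider the same adversary, for Gaussian regression in $d$ dimensions with unlimited samples. Over essentially all parameters, they show that the worst $\ell_2$ error among regressors of a given norm has the order of the smallest of $\|\beta^*\|_2$, $\eps\sqrt d\,\nu$ and, when $\eps d<0.49$, $\eps d\sigma$. The last two rates come from robust marginal correlations and from treating every damaged row as an outlier. These two strategies correspond to the depths $s=1$ and $s=k$ in \eqref{eq:tau}. Our results concern single coefficients, hold at each regressor, and give the dependence on $N$. The intermediate depths are needed for this. Our lower bound uses two ideas from \cite{ddklp}: changing one coordinate at a time, and letting a randomly chosen coordinate keep the response fixed.

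Under Huber contamination, optimal rates are typically a clean rate plus a term that does not depend on $N$ \cite{cgr}. An exception for missing data appears in \cite{vphk}, and \eqref{eq:tau} is another. Without its logarithmic weights, \eqref{eq:rho} is a variant of Holmstedt's formula for the $K$-functional between $\ell_1$ and $\ell_2$; see \cite{ms}. Our algorithm builds on iterative soft thresholding \cite{ddd} and on correcting a pilot estimate with a second sample, as is done for clean data in \cite{jm}.

\section{Failure of Every Algorithm below the Threshold}

We begin with an easier task than support recovery. The regressor is $\beta+h\mathbf e_j$, where $\beta$, $h$ and $\sigma$ are known, $\mathbf e_j$ is a coordinate vector, and only the index $j\notin\supp\beta$ has to be found.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Consider the Gaussian design with $p\ge32$ and $\log p\le n_1\le N$. Let $\beta$ have at most $p/2$ nonzero entries, let $\sigma\ge0$, and let
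\[
0<h\le c\,\tau(\beta,c\eps).
\]
For every procedure there are an index $j\notin\supp\beta$ and an adversary such that, when $\beta^*=\beta+h\mathbf e_j$, the procedure fails to identify $j$ with probability at least $1/2$.
\end{thm}

We prove this in Section~\ref{sec:proofs}. The adversary explains away the term $hx_{ij}$ of the response by editing other covariates. It first charges this term to the noise and to weak columns. That leaves a visible shift in their distribution, so the shift is passed on to stronger columns, where it is less visible, and so on. A shift that is visible at level $\eps s$ can be moved by editing a fraction $\eps s$ of the rows, and $s$ strong columns can share this work. The process stops when the visibility has dropped to $\eps+\lambda$.

\section{Proposed Approach: Selective Residual Pursuit}

Our algorithm, Selective Residual Pursuit (SRP), uses constants $m_0,B_0,\alpha,A$ that depend only on $\kappa$. They are fixed in Section~\ref{sec:upperproof}.

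Let $n=\lfloor N/4\rfloor$. Take the differences of $2n$ disjoint pairs of rows, divide them by $\sqrt2$, and split them into two batches of size $n$. The authentic differences follow the same model, now with symmetric laws. Each column of each batch has at most $n_1$ corrupted entries. In the description and analysis of SRP, $(x_i,y_i)$ denotes an authentic difference. A tilde means that a quantity is computed from the observed data instead.

Write $\psi(u)=\max\{-1,\min\{u,1\}\}$ and $\soft_t(a)=\sgn(a)(|a|-t)_+$, with $\sgn0=0$. The functions $\sgn$ and $\soft_t$ act on vectors entrywise. For a depth $s$ and a scale $r>0$, put
\[
\bar K=\Big\lfloor\frac{n}{A\log(np)}\Big\rfloor,\qquad K=\min\{A^2s^2,\bar K\},\qquad t=\frac r{\sqrt K}.
\]
In place of the product of a coefficient $a$ and an entry $x$, we subtract
\[
g(a,x)=x\,\soft_{t\,w(x)}(a),\qquad\text{where}\quad
w(x)=\mathbf 1\{|x|\ge B_0\}\exp\Big(\frac{\lfloor|x|\rfloor^2}{8\kappa^2}\Big).
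\]
Thus a large entry is used only if its coefficient is large as well. The harm that one corrupted entry can do is measured by
\[
\chi(a)=\min\Big\{1,\ \frac{|a|}r\sqrt{\log(e+|a|/t)}\Big\}.
\]
For a vector $a\in\R^p$, the residuals and the update on the first batch are
\[
u_i(a)=y_i-\sum_lg(a_l,x_{il}),\qquad T(a)=a+\frac rn\sum_i\sgn(x_i)\,\psi\big(u_i(a)/r\big).
\]
We say that $a$ \emph{passes the checks} if
\begin{enumerate}
\item[(C1)] $\sum_l\chi(a_l)\le30As$;
\item[(C2)] $|\tilde u_i(a)|>r/2$ for at most $\alpha n$ rows of the first batch;
\item[(C3)] $|\tilde T(a)_l|>t/2$ for at most $K$ indices $l$.
\end{enumerate}
On the second batch, a candidate value $b$ for $\beta_j^*$ is tested with
\[
Z_j(b,a)=\frac1n\sum_i\sgn(x_{ij})\,\psi\Big(\frac{y_i-bx_{ij}-\sum_{l\ne j}g(a_l,x_{il})}r\Big).
\]

\begin{algorithm}[H]
\caption{Selective Residual Pursuit (SRP)}
Input: the observed $X$ and $y$, and $n_1$.

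Let $\hat\nu$ be the $\lceil m_0n\rceil$-th largest $|\tilde y_i|$ in the first batch. Let $r_0$ be the least integer power of two with $r_0\ge4A\hat\nu$. Set $I_j=\R$ for all $j$.

For each integer $1\le s\le\min\{p,1/(A^4\eps)\}$, set $a=0$, and for $r=r_0,r_0/2,\dots,2^{-p}r_0$:
\begin{enumerate}
\item Starting from $a^0=a$, compute $a^{m+1}=\soft_t(\tilde T(a^m))$ for $m<M=\lceil A\log(Np)\rceil$.
\item If one of $a^0,\dots,a^M$ fails the checks, go to the next $s$. Otherwise set $a=a^M$.
\item For each $j$, replace $I_j$ by $I_j\cap\{b:|\tilde Z_j(b,a)|\le A^2(\eps s+\lambda)\}$.
\end{enumerate}
Output: the intervals $I_j$, and $\hat\beta$ with $\hat\beta_j$ the point of $I_j$ nearest to zero. (If $\hat\nu=0$ or some $I_j$ is empty, output $\hat\beta=0$.)
\end{algorithm}

The function $\tilde Z_j(\cdot,a)$ is continuous, nonincreasing and piecewise linear with at most $2n$ breakpoints. Hence $I_j$ is a closed interval, and SRP uses a number of arithmetic operations polynomial in $N$ and $p$. It never has to choose a depth or a scale. Every pair that passes the checks gives valid intervals, and their intersection is as short as the best of them.

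\section{Performance Guarantees for SRP}

\subsection{Estimation and Support Recovery}

\begin{thm}\label{thm:upper}
There is a constant $C_0$, depending only on $\kappa$, with the following property. Consider the sub-Gaussian design under distributed corruption, with $N\ge C_0k\log p$ and $1\le n_1\le N/C_0$. Let
\[
L=C_0\min_{1\le s\le1/(C_0\eps)}(\eps s+\lambda)\big(\rho_s(\beta^*)+2^{-p}\nu\big).
\]
With probability at least $1-p^{-2}$, every $I_j$ contains $\beta_j^*$ and has length at most $L$. Consequently:

(1) $\|\hat\beta-\beta^*\|_\infty\le L$ and $\|\hat\beta-\beta^*\|_2^2\le\sum_j\min\{|\beta_j^*|,L\}^2\le kL^2$.

(2) $\supp\hat\beta\subseteq\supp\beta^*$, and every coefficient with $|\beta_j^*|>L$ is selected with the correct sign. If all nonzero coefficients exceed $L$ in absolute value, the support is recovered exactly.
\end{thm}

Section~\ref{sec:proofs} contains the proof. We comment on the statement.
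\begin{enumerate}
\item The term $2^{-p}\nu$ is present because SRP stops after $p$ halvings of the scale. If $\sigma\ge2^{-p}\nu$, then $L\le2C_0\,\tau(\beta^*,C_0\eps)$.
\item Taking $s=1$ gives $L\lesssim\nu(\lambda+\eps)$. This is \eqref{eq:romp} without the factor $\log p$, so both conclusions of the theorem of \cite{ccm} are improved for every regressor. By \eqref{eq:rhofacts}, one can also delete the $\lfloor\lambda/\eps\rfloor$ largest coefficients from $\nu$ at the cost of a constant factor, provided $\lambda\le1/C_0$ and $\sigma\ge2^{-p}\nu$.
\item Splitting the sample does not make the pilot $a$ independent of the second batch, because the adversary reads that batch before corrupting the first. A union bound over sparse pilots near $\beta^*$ would add a term of order $k\lambda^2$ to $Z_j$, which is below $\lambda$ only when $N\gtrsim k^2\log p$. Lemma~\ref{lem:width} avoids this. It shows that the set of all pilots the adversary can produce has small Gaussian width.
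\item The theorem also covers $n_1$ corrupted rows, as a special case. The converse is specific to distributed corruption.
\end{enumerate}

\subsection{Optimality at Every Regressor}

The two theorems evaluate the threshold at slightly different vectors, $\beta$ and $\beta+h\mathbf e_j$. This does not affect the order.

\begin{cor}\label{cor:match}
There are absolute constants $c,C_1>0$ such that the following holds for the Gaussian design. Let $p\ge32$, $k\le p/2$, $N\ge C_1k\log p$ and $\log p\le n_1\le N/C_1$. Let $\beta$ be any $k$-sparse vector, let $\sigma\ge2^{-p}\|\beta\|_2$, and let $\beta^*=\beta+h\mathbf e_j$ with $h>0$ and $j\notin\supp\beta$.

(1) If $h\ge C_1\tau(\beta,C_1\eps)$, then with probability at least $1-p^{-2}$ SRP selects $j$ and no other index outside $\supp\beta$.

(2) If $h\le c\,\tau(\beta,c\eps)$, then every procedure fails to identify $j$ with probability at least $1/2$, for some $j$ and some adversary.
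\end{cor}

\section{Examples}\label{sec:examples}

We evaluate the threshold in three cases. In each, the upper and lower bounds of Corollary~\ref{cor:match} have the same order.

\emph{A polynomial gain for equal coefficients.} Let $\beta$ have $k$ entries equal to one, and let $\sigma=k^{1/4}$, $N\asymp k^2\log p$ and $\eps\asymp k^{-7/4}$. For this $\beta$ and any $\sigma$,
\begin{equation}\label{eq:flat}
\rho_s\asymp\sigma+\sqrt k\quad(s\le\sqrt k),\qquad
\rho_s\asymp\sigma+\frac ks\sqrt{\log\frac{es^2}k}\quad(\sqrt k<s\le k/2).
\end{equation}
The rate $(\eps+\lambda)\nu$ of marginal correlations and the rate $(\eps k+\lambda)\sigma$ of full subtraction are both of order $k^{-1/2}$. The threshold is of order $k^{-3/4}\sqrt{\log k}$ and is reached at $s\asymp k^{3/4}$. In particular, the logarithm in \eqref{eq:rho} cannot be dropped.

\emph{Decaying coefficients.} Let $b_l=l^{-2}$ for $l\le k$, let $\sigma=\eps^2$, and let $\eps k$ exceed a large constant. Now every row may be damaged on the support, and marginal correlations give accuracy $\eps+\lambda$. For $s\le k/2$ we have $\rho_s\asymp\sigma+s^{-2}\sqrt{\log(es)}$. The threshold is therefore of order $\eps^2\sqrt{\log(1/\eps)}$, for all $N\gtrsim k\log p$.

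\emph{Sampling error and corruption do not add.} Let $\beta$ have $k$ entries equal to one, let $\sigma=1$ and $N\asymp k\log p$, and let $\eps k$ be a large constant, so that $n_1\asymp\log p$. On clean data the threshold is $\sigma\lambda\asymp k^{-1/2}$. With the same $\eps$ and $N\to\infty$ it is $\eps\sqrt k\asymp k^{-1/2}$. With both effects present, \eqref{eq:flat} gives $\min\{\lambda\sqrt k,\eps k\}\asymp1$. Hence the term $\lambda\|\beta^*\|_2$ in the guarantee of RoMP, which iteration removes for clean data, is necessary here.

\section{Proofs}\label{sec:proofs}

We prove Theorem~\ref{thm:lower}, Theorem~\ref{thm:upper} and Corollary~\ref{cor:match} in that order. Three technical lemmas are proved in the appendix. Auxiliary notation is local to each subsection.

\subsection{Proof of Theorem \ref{thm:lower}}

Here $C$ denotes absolute constants. Let $H$ be the Hellinger distance, that is, the $L^2$ distance between square roots of densities. It bounds the total variation distance. Its square is jointly convex, is subadditive over products, and does not increase under measurable maps.

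Say that a random variable $U$ with a density has \emph{spread} $\theta>0$ if $H(U,U+v)\le|v|/\theta$ for all $v$. This holds if the square root of the density is absolutely continuous and its derivative has $L^2$ norm at most $1/\theta$. Thus $\mc N(0,\sigma^2)$ has spread $\sigma$, and the density
\[
\varphi_B(x)=B^{-1}\cos^2\big(\pi x/(2B)\big)\,\mathbf 1\{|x|\le B\}
\]
has spread $2B/\pi$. For a finite family $U=(U_a)$ of independent variables with spreads $\theta_a$, put $\|f\|_\theta^2=\sum_af_a^2/\theta_a^2$. Then $H(U+f,U+f')\le\|f-f'\|_\theta$.

The first lemma moves a shift between coordinates without changing their sum.

\begin{lem}\label{lem:move}
Let $\sum_af_a=\sum_af_a'$, and fix an index $o$, called the pivot. There is a coupling of $V\sim U+f$ and $V'\sim U+f'$ such that $\sum_aV_a=\sum_aV_a'$ almost surely, and
\[
\Pb(V\ne V')\le\|f-f'\|_\theta,\qquad
\Pb(V_a\ne V_a')\le|f_a-f_a'|\Big(\frac1{\theta_a}+\frac1{\theta_o}\Big)\quad(a\ne o).
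\]
\end{lem}

The second lemma says where to put the shift at each depth. A \emph{reservoir} is a pair $(u,z)$, where $u\ge2$ is a power of two with $b_u>0$, and $1\le z\le\sqrt u$. It belongs to the block of columns $u/2<l\le u$, and its capacity is $\capa(u,z)=ub_u\sqrt{\log(ez)}$.

\begin{lem}\label{lem:route}
Let $2\le s_0\le s_1$ be powers of two, and let $\mc S=\{s_0,2s_0,\dots,s_1\}$. Suppose $0<\Gamma\le s\rho_s(\beta)$ for all $s\in\mc S$. There is a family of reservoirs, with at most three for each $u$ and containing all those of the form $(u,\sqrt u)$, and there are nonnegative loads $\mu_s(0)$ and $\mu_s(u,z)$ for $s\in\mc S$, such that:
\begin{enumerate}
\item[(a)] $\sigma\mu_s(0)+\sum_{(u,z)}\mu_s(u,z)\capa(u,z)=\Gamma$;
\item[(b)] $\mu_s(u,z)=0$ unless $u\ge s$ and $z\le s$;
\item[(c)] $\mu_s(0)^2+\sum_{(u,z)}\mu_s(u,z)^2u\sqrt z\le Cs^2$;
\item[(d)] $\mu_{s_1}(u,z)+\sum_{s\in\mc S,\,s<s_1}|\mu_{2s}(u,z)-\mu_s(u,z)|\le C$ for each reservoir.
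\end{enumerate}
\end{lem}

\emph{Step 1: parameters.} After permuting columns and changing signs, we may assume $\beta_l=b_l$. Let $D\ge2$ be a large absolute constant and let $c\le1/(2D)$. The constants $C$ below depend on neither. Let $s_0$ and $s_1$ be the least powers of two that are at least $\max\{2,\lambda/\eps\}$ and $D/\eps$, respectively. The assumption on $n_1$ gives $\lambda^2\le\eps\le1$, so $s_0\le s_1\le1/(c\eps)$. Each $s\in\mc S$ has $\lambda\le\eps s$, and hence $\tau(\beta,c\eps)\le2\eps s\rho_s(\beta)$. With $\Gamma=\min_{s\in\mc S}s\rho_s(\beta)$, we obtain
\begin{equation}\label{eq:param}
0<h\le2c\eps\Gamma,\qquad \eps s_0\le4\max\{\eps,\lambda\}.
\end{equation}
Apply Lemma~\ref{lem:route}. Fix $j\notin\supp\beta$, and let $P_0$ be the law of one authentic row when the regressor is $\beta$. We describe a random modification of one row $(x,y)$ generated with the regressor $\beta+h\mathbf e_j$.

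\emph{Step 2: latent variables.} Write each $x_l$ as the sum of three independent $\mc N(0,1)$ \emph{pieces}, divided by $\sqrt3$. Give each reservoir its own piece in every column of its block. For a reservoir $(u,z)$, put $B=\sqrt{\log(ez)}$ and $q_z=1/(5\sqrt z)$. On $[-B,B]$ the Gaussian density is at least $(2\pi ez)^{-1/2}\ge q_z\varphi_B$. We can therefore generate each piece of the reservoir as follows. With probability $q_z$ it is \emph{marked} and has density $\varphi_B$; otherwise it is drawn from the remaining part of the Gaussian law. Pieces in no reservoir are unmarked. The adversary samples all these variables from their conditional law given the row.

Let $\mc G$ be generated by the marks and the values of the unmarked pieces. It determines $x_j$. Let $U$ consist of $b_l/\sqrt3$ times each marked piece of each column $l$, together with the noise $\sigma e$ if $\sigma>0$. Given $\mc G$, these variables are independent. The noise has spread $\sigma$, and a marked member of $(u,z)$ has spread
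\[
\theta(u,z)=b_u\sqrt{\log(ez)}/3 .
\]
We have $y=\sum_aU_a+Y_0+hx_j$, where $Y_0$ is the contribution of the unmarked pieces to $\langle x,\beta\rangle$. Let $\Phi(V)$ be the row whose covariates are rebuilt with $V$ in place of $U$, and whose response is $\sum_aV_a+Y_0$. Then $\Phi(U)\sim P_0$. If $\sum_aV_a=\sum_aU_a+hx_j$, then $\Phi(V)$ has the authentic response $y$, and it differs from $x$ only in columns where some $V_a\ne U_a$.

Call $(u,z)$ \emph{deficient} if it has fewer than $q_zu/4$ marked members. By the Chernoff bound, this has probability at most $e^{-q_zu/16}\le\exp(-u^{3/4}/80)$. Let $S\ge s_0$ be the least power of two such that no reservoir with $u\ge S$ is deficient. Summing over $u$ gives
\begin{equation}\label{eq:S}
\E S^2\le Cs_0^2,\qquad\Pb(S>s_1)\le C/s_1 .
\end{equation}

\emph{Step 3: the modification.} Condition on $\mc G$. If $S>s_1$, output $\Phi(U)$, which changes only the response. Suppose $S\le s_1$. For $s\in\mc S$ with $s\ge S$, define a shift $f^s$ as follows. The noise receives $(hx_j/\Gamma)\sigma\mu_s(0)$. The amount $(hx_j/\Gamma)\mu_s(u,z)\capa(u,z)$ is divided equally among the marked members of $(u,z)$. By (a), the entries of $f^s$ sum to $hx_j$. Put $\xi=h|x_j|/\Gamma$. By (b), no loaded reservoir is deficient. So for a marked member $a$ of $(u,z)$,
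\begin{equation}\label{eq:member}
\frac{|f_a^s|}{\theta_a}\le\frac{12\xi}{q_z}\mu_s(u,z),\qquad
\frac{|f^{2s}_a-f_a^s|}{\theta_a}\le\frac{12\xi}{q_z}|\mu_{2s}(u,z)-\mu_s(u,z)|\quad(s<s_1).
\end{equation}
The reservoir contributes at most $36\xi^2\mu_s(u,z)^2u/q_z$ to $\|f^s\|_\theta^2$. By (c),
\begin{equation}\label{eq:norm}
\|f^s\|_\theta\le C\xi s .
\end{equation}

For each such $s$ with $b_s>0$, independently choose a pivot $o_s$ uniformly among the marked members of $(s,\sqrt s)$. If $b_{s_1}>0$, add $hx_j$ to $U_{o_{s_1}}$, and apply Lemma~\ref{lem:move} with this pivot to reach a vector distributed as $U+f^{s_1}$. If $b_{s_1}=0$, then $f^{s_1}$ is supported on the noise, and we simply add it to $U$. Next, for $s=s_1/2,\dots,S$, pass from the law of $U+f^{2s}$ to that of $U+f^s$ by Lemma~\ref{lem:move} with pivot $o_s$. When $b_s=0$ the two shifts coincide and no move is needed. Let $V$ be the final vector, and output $\Phi(V)$. All moves preserve the sum, so the response is unchanged.

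Let $Q_j$ be the law of the output. By \eqref{eq:param}, \eqref{eq:S}, \eqref{eq:norm} and convexity,
\begin{equation}\label{eq:hell}
H^2(Q_j,P_0)\le C\,\E[\xi^2S^2]\le Cc^2\max\{\eps,\lambda\}^2 .
\end{equation}
Here we used that $x_j$ is independent of the marks.

\emph{Step 4: the cost per column.} By (b), a reservoir whose load changes in the move to $f^s$ has $u\ge s$ and $z\le2s$. Its spread is at most twice that of $o_s$, because $\log(2es)\le4\log(e\sqrt s)$. A given piece of $(u,z)$ is marked with probability $q_z$. By Lemma~\ref{lem:move}, \eqref{eq:member} and (d), it changes in some move in which it is not the pivot with probability at most $C\,\E\xi$.

A piece of $(u,\sqrt u)$ can be the pivot only in the move to $f^u$. It is chosen with probability at most $q_z\cdot4/(q_zu)=4/u$, independently of $x_j$. If $u<s_1$, that move changes anything with probability at most $C\xi u$, by \eqref{eq:norm}. If $u=s_1$, we bound this probability by one. Together with \eqref{eq:S}, this shows that each entry of the row, including the response, changes with probability at most
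\begin{equation}\label{eq:cost}
C(\E\xi+1/s_1)\le C(c+1/D)\,\eps .
\end{equation}

\emph{Step 5: from Hellinger distance to testing.} We modify the row once more, using a maximal coupling of $Q_j$ with a law $Q_j'$. If $\eps\ge\lambda$, take $Q_j'=P_0$. By \eqref{eq:hell}, the row then changes with probability at most $Cc\eps$.

If $\eps<\lambda$, let $\mathsf q$ and $\mathsf p$ be densities of $Q_j$ and $P_0$ with respect to a common measure, and abbreviate $H=H(Q_j,P_0)$. Give $Q_j'$ the density $\mathsf q\mathbf 1\{\mathsf q\le4\mathsf p\}+\delta\mathsf p$, where $\delta=Q_j(\mathsf q>4\mathsf p)\le4H^2$. The row changes with probability at most $\delta\le Cc^2\lambda^2\le Cc^2\eps$. With $\ell=\mathsf q/\mathsf p$,
\[
\mathrm{KL}(Q_j'\|P_0)\le\chi^2(Q_j'\|P_0)=\mathrm{Var}_{P_0}\big(\ell\,\mathbf 1\{\ell\le4\}\big)\le9\,\E_{P_0}(\sqrt\ell-1)^2\le9H^2 .
\]
In both cases $N\,\mathrm{KL}(Q_j'\|P_0)\le Cc^2\log p$.

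Choose $D$ large and then $c$ small. By \eqref{eq:cost}, each entry changes with total probability at most $e^{-4}\eps$. Modify the rows independently. A given column has more than $n_1$ changes with probability at most $\binom N{n_1}(e^{-4}\eps)^{n_1}\le e^{-3n_1}\le p^{-3}$. If this happens in any of the $p+1$ columns, the adversary leaves the data as they were. The observed law is thus within total variation $2p^{-2}$ of $(Q_j')^{\otimes N}$. For $j$ uniform outside $\supp\beta$, Fano's inequality bounds the success probability of any procedure by
\[
\frac{Cc^2\log p+\log2}{\log(p/2)}+2p^{-2}\le\frac12,
\]
since $p\ge32$ and $c$ is small. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upperproof}

By the Paley--Zygmund and Chebyshev inequalities, there are $m_0\in(0,1/4]$ and an integer $B_0\ge1$ such that every standard $Z$ satisfies
\begin{equation}\label{eq:pz}
\Pb(1/2\le|Z|<B_0)\ge2m_0 .
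\end{equation}
Put $\delta=m_0/6$ and $q=1-m_0/2$. We choose, in this order, a small $\alpha$, a small $\gamma$, a large integer $A$ and a large $C_0$. All depend only on $\kappa$. The constants $C$ and $c$ in this subsection depend on $\kappa$ but not on $\gamma$ or $A$. Since $k\le p$, a large $C_0$ ensures
\[
\bar K\ge A^2k,\qquad\lambda\le A^{-4},\qquad n_1\le5\eps n\le m_0n/4,\qquad np\ge B_0 .
\]

The variable $y_i/\nu$ is standard. By \eqref{eq:pz} and the inequalities of Chebyshev and Hoeffding, with probability $1-e^{-cn}$ at least $3m_0n/2$ authentic responses of the first batch have $|y_i|\ge\nu/2$, and at most $m_0n/2$ have $|y_i|>2\nu/\sqrt{m_0}$. Then $\nu/2\le\hat\nu\le C\nu$ and
\begin{equation}\label{eq:r0}
2A\nu\le r_0\le CA\nu .
\end{equation}
All scales used by SRP therefore lie in a deterministic set of size at most $p+C$.

Below we use a bounded number of events for each of the at most $Cp^3$ triples $(s,r,j)$. They concern only the authentic data. Each fails with probability at most $e^{-cn/A^4}$, or at most $2p^{-C}$ with an exponent that we may choose. Their intersection has probability at least $1-p^{-2}$, and we work on it.

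\subsubsection{The authentic design}
Write $\phi_i=\sgn(x_i)$. A \emph{taper} is a nonincreasing function $\omega$ of $\lfloor|x|\rfloor$, with values in $[0,1]$, that vanishes for $|x|\ge np$. For $\Delta\in\R^p$ and tapers $\omega_l$, put
\[
f_i=\sum_l\Delta_lx_{il}\,\omega_l(x_{il}),\qquad d_l=\E\big[|x_{1l}|\,\omega_l(x_{1l})\big].
\]

\begin{lem}\label{lem:design}
For small $\alpha$ and large $A$, the following hold in both batches with probability $1-e^{-cn}$. All entries satisfy $|x_{il}|<np$. For all tapers, all $2\bar K$-sparse unit vectors $\Delta$ and $z$, and all sets $I$ of at most $4\alpha n$ rows,
\begin{gather}
\frac1n\sum_if_i^2\le2,\qquad\frac1n\sum_i\langle\phi_i,z\rangle^2\le2,\label{eq:D1}\\
\Big|\frac1n\sum_i\langle\phi_i,z\rangle f_i-\sum_ld_l\Delta_lz_l\Big|\le\delta,\qquad
\frac1n\sum_{i\in I}\langle\phi_i,z\rangle^2\le\delta^2 .\label{eq:D2}
\end{gather}
\end{lem}

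Fix $(s,r)$. For $|x|<np$ we have $g(a_l,x)-g(a_l',x)=(a_l-a_l')\,x\,\omega_l(x)$, where $\omega_l(x)$ is the fraction of the segment from $a_l'$ to $a_l$ that lies outside $[-tw(x),tw(x)]$ (take it to be one if $a_l=a_l'$). Extended by zero, $\omega_l$ is a taper. It equals one for $|x|<B_0$. Hence, by \eqref{eq:pz},
\begin{equation}\label{eq:diff}
u_i(a')-u_i(a)=f_i\quad\text{with }\Delta=a-a'\text{ and }m_0\le d_l\le1 .
\end{equation}

Define the norm $\|v\|_\star=\max_{|J|\le2K}\|v_J\|_2$. By \eqref{eq:D1} and Cauchy--Schwarz, for every $\xi\in\R^n$,
\begin{equation}\label{eq:cs}
\Big\|\frac1n\sum_i\xi_i\phi_i\Big\|_\star\le\Big(\frac2n\sum_i\xi_i^2\Big)^{1/2}.
\end{equation}
Let $\mc R$ be the set of $K$-sparse vectors $a$ such that $|u_i(a)|>r$ for at most $2\alpha n$ rows of the first batch.

\begin{lem}\label{lem:contract}
For $a,a'\in\mc R$, we have $\|T(a)-T(a')\|_\star\le q\|a-a'\|_2$.
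\end{lem}
\begin{proof}
By \eqref{eq:diff}, $r\psi(u_i(a)/r)-r\psi(u_i(a')/r)=-f_i+\zeta_i$. Here $|\zeta_i|\le|f_i|$, and $\zeta_i=0$ outside a set of at most $4\alpha n$ rows. For a $2K$-sparse unit vector $z$, \eqref{eq:D1} and \eqref{eq:D2} give
\[
\langle z,T(a)-T(a')\rangle\le\sum_l(1-d_l)\Delta_lz_l+(1+\sqrt2)\delta\|\Delta\|_2\le(1-m_0+3\delta)\|\Delta\|_2 .\qedhere
\]
\end{proof}

\subsubsection{The effect of corruption}
If $g(a_l,x)\ne0$, then $tw(x)<|a_l|$. So for every real $x$, corrupted or not, $|g(a_l,x)|\le C|a_l|\sqrt{\log(e+|a_l|/t)}$. The function $\min\{2,|\cdot|\}$ is subadditive, and each column has at most $5\eps n$ corrupted entries. Therefore
\[
\frac1n\sum_i\min\Big\{2,\frac{|\tilde u_i(a)-u_i(a)|}r\Big\}\le C\eps\Big(1+\sum_l\chi(a_l)\Big).
\]
The same bound holds for $|\tilde Z_j(b,a)-Z_j(b,a)|$, since a row in which $x_{ij}$ is corrupted contributes at most $2/n$. Put $\eta=C_2A\eps s$ with a suitable constant $C_2\ge15$. For every $a$ satisfying (C1), we obtain
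\begin{equation}\label{eq:corr}
\frac1n\sum_i\min\Big\{2,\frac{|\tilde u_i(a)-u_i(a)|}r\Big\}\le\eta,\qquad
\sup_{j,b}|\tilde Z_j(b,a)-Z_j(b,a)|\le\eta .
\end{equation}
For large $A$ we have $10\eps\sqrt{2K}\le\eta\le A^2\eps s\le A^{-2}$. Split each summand of $\tilde T(a)-T(a)$ into the change of its residual and the change of its sign vector. This shows that $\tilde T(a)-T(a)$ lies in
\[
\mc E=\Big\{\frac rn\sum_i\xi_i\phi_i+rv:\ \|\xi\|_\infty\le2,\ \|\xi\|_1\le\eta n,\ \|v\|_\infty\le10\eps\Big\}.
\]
By \eqref{eq:cs},
\begin{equation}\label{eq:Esize}
\sup_{v\in\mc E}\|v\|_\star\le2r\sqrt\eta+r\eta\le3r\sqrt\eta .
\end{equation}
By \eqref{eq:corr}, a $K$-sparse vector that satisfies (C1) and (C2) has $|u_i(a)|>r$ in at most $(\alpha+2\eta)n\le2\alpha n$ rows. It therefore belongs to $\mc R$.

\subsubsection{The pilots that the adversary can produce}
Put $\mc A_0=\mc R$ and
\begin{align*}
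\mc V_{m+1}&=\{v\in T(\mc A_m)+\mc E:\ |v_l|>t/2\text{ for at most $K$ indices }l\},\\
\mc A_{m+1}&=\mc R\cap\soft_t(\mc V_{m+1}).
\end{align*}
These sets depend only on the authentic first batch. The starting vector at each scale is $K$-sparse, either because it is zero or by (C3) at the previous scale. By induction, if SRP passes all checks at $(s,r)$, then $a^m\in\mc A_m$ for all $m\le M$, whatever the adversary does.

Let $W(\mc B)=\E\sup_{v\in\mc B}\langle G,v\rangle$ be the Gaussian width, where $G$ is a standard Gaussian vector. It is translation invariant and additive under sums of sets. We use two standard facts, which follow from the Sudakov--Fernique inequality and from Gaussian concentration, respectively \cite{ver}.
\begin{itemize}
\item A map that is $\ell$-Lipschitz on $\mc B$ for the Euclidean norms multiplies its width by at most $\ell$.
\item If $\mc B=\mc B_1\cup\dots\cup\mc B_Q$ has diameter at most $D$, then $W(\mc B)\le\max_iW(\mc B_i)+D\sqrt{2\log Q}$.
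\end{itemize}

\begin{lem}\label{lem:width}
If $\mc A_M$ is nonempty, then $W(\mc A_M)\le Cr\eta\sqrt n$.
\end{lem}
\begin{proof}
By \eqref{eq:cs}, $\|T(a)-a\|_\star\le\sqrt2\,r$ for all $a$. With Lemma~\ref{lem:contract}, this shows that $\mc A_0$ has Euclidean diameter at most $D_0=2\sqrt2\,r/(1-q)$. Put $D_{m+1}=qD_m+6r\sqrt\eta$. Suppose that $\mc A_m$ has diameter at most $D_m$. By Lemma~\ref{lem:contract} and \eqref{eq:Esize}, $\mc V_{m+1}$ has diameter at most $D_{m+1}$ in $\|\cdot\|_\star$. Soft thresholding is $1$-Lipschitz in each coordinate and makes the elements of $\mc V_{m+1}$ $K$-sparse. So $\mc A_{m+1}$ has Euclidean diameter at most $D_{m+1}$. Note that $D_m\le Cr(q^m+\sqrt\eta)$.

Fix $v^\circ\in\mc V_{m+1}$, and let $J^\circ=\{l:|v_l^\circ|>t/2\}$. For another $v\in\mc V_{m+1}$, let $F=\{l\notin J^\circ:|v_l|>t\}$. Both sets have size at most $K$. On $F$ we have $|v_l-v_l^\circ|>t/2$, so
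\[
|F|\le4D_{m+1}^2/t^2=4KD_{m+1}^2/r^2 .
\]
Each element of $\mc A_{m+1}$ is thus supported in one of $Q$ sets $J=J^\circ\cup F$, where $|J|\le2K$ and $\log Q\le4K(D_{m+1}/r)^2\log(p+1)$.

The elements supported in a given $J$ lie in $\soft_t(T(\mc A_m)_J+\mc E_J)$, where the subscript denotes projection onto the coordinates in $J$. By Lemma~\ref{lem:contract}, this set has width at most $qW(\mc A_m)+W(\mc E_J)$. Moreover,
\[
W(\mc E_J)\le r\eta\,\E\max_i|\langle G_J,\phi_i\rangle|+10r\eps|J|\le r\eta\sqrt{4K\log(2n)}+20r\eps K\le Cr\eta\sqrt n,
\]
because $K\log(np)\le n$. The bound for unions now gives
\[
W(\mc A_{m+1})\le qW(\mc A_m)+Cr\eta\sqrt n+C\sqrt n\,D_{m+1}^2/r\le qW(\mc A_m)+Cr\sqrt n\,(\eta+q^{2m}).
\]
Since $W(\mc A_0)\le D_0\sqrt p$, we get $W(\mc A_M)\le Cr\eta\sqrt n+Crq^M(\sqrt p+\sqrt n)$. Finally $q^M\le1/(Np)$ for large $A$, and $\eta\ge1/N$.
\end{proof}

\subsubsection{Coverage}
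On the second batch, put
\[
u_i^{(j)}(a)=y_i-\beta_j^*x_{ij}-\sum_{l\ne j}g(a_l,x_{il}),\qquad \Psi_i(a)=\psi\big(u_i^{(j)}(a)/r\big).
\]
These functions do not involve column $j$, and $Z_j(\beta_j^*,a)=\frac1n\sum_i\sgn(x_{ij})\Psi_i(a)$. By \eqref{eq:D1}, the map $a\mapsto(\Psi_i(a))_i$ is $(\sqrt{2n}/r)$-Lipschitz on $K$-sparse vectors.

Condition on the authentic first batch, and on the noise, the columns other than $j$ and the values $|x_{ij}|$ of the second batch. These determine $\mc A_M$ and $\Psi$. In particular they determine whether the Lipschitz bound and the conclusion of Lemma~\ref{lem:width} hold; suppose that they do. The nonzero signs $\sgn(x_{ij})$ are still independent and uniform. A Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average. Hence, for either choice of sign,
\[
\E\sup_{a\in\mc A_M}\pm Z_j(\beta_j^*,a)\le\frac{C\,W(\mc A_M)}{r\sqrt n}\le C\eta .
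\]
Changing one sign changes the supremum by at most $2/n$. By the bounded differences inequality, outside an event of probability $2p^{-C}$,
\begin{equation}\label{eq:cover}
\sup_{a\in\mc A_M}|Z_j(\beta_j^*,a)|\le C(\eta+\lambda).
\end{equation}
For large $A$ we have $C(\eta+\lambda)+\eta\le A^2(\eps s+\lambda)$. By \eqref{eq:corr} and \eqref{eq:cover}, every interval that SRP intersects with $I_j$ contains $\beta_j^*$.

\subsubsection{The checks are passed down to the scale $A\rho_s$}
Write $\rho=\rho_s(\beta^*)$, let $b_l$ be the sorted magnitudes of $\beta^*$, and suppose $r\ge A\rho$. Then
\begin{equation}\label{eq:V}
\sigma^2+\sum_l\min\{b_l^2,t^2\}\le2r^2/A^2 .
\end{equation}
Indeed, if $K=A^2s^2$, the left side is at most $\rho^2+s^2t^2$. If $K=\bar K\ge A^2k$, it is at most $\rho^2+kt^2$.

By \eqref{eq:V}, at most $32K/A^2\le K/2$ coefficients exceed $t/4$ in absolute value. So $a^*=\soft_t(\beta^*)$ is $K$-sparse, and $\|a^*-\beta^*\|_2\le\sqrt2\,r/A$. The residual $u_i(a^*)$ is the sum of the noise and the independent symmetric terms $\beta_l^*x_{il}-g(a_l^*,x_{il})$. Each of these is at most $|x_{il}|(1+w(x_{il}))\min\{|\beta_l^*|,t\}$ in absolute value. Also $\E[x_{il}^2w(x_{il})^2]\le\E[x_{il}^2e^{x_{il}^2/(4\kappa^2)}]\le C$. Hence $\E u_i(a^*)^2\le Cr^2/A^2$, and the same holds for $u_i^{(j)}(a^*)$. Hoeffding's inequality gives, in the first and second batch respectively,
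\begin{equation}\label{eq:oracle}
\frac1n\sum_i\psi\big(u_i(a^*)/r\big)^2\le\frac C{A^2},\qquad
\frac1n\sum_i\psi\big(u_i^{(j)}(a^*)/r\big)^2\le\frac C{A^2}.
\end{equation}
In particular $a^*\in\mc R$, and \eqref{eq:cs} gives $\|T(a^*)-\beta^*\|_\star\le Cr/A$.

Call $a$ \emph{accurate} at scale $r$ if it is $K$-sparse and $\|a-\beta^*\|_2\le\gamma r$. Then $\Delta=a-a^*$ has $\|\Delta\|_2\le2\gamma r\le r$. We show that an accurate $a$ passes the checks.

For (C1), we first bound $\sum_l\chi(a_l^*)\le\sum_{l:\,b_l>t}\chi(b_l)$. Note that $t\ge r/(As)\ge\rho/s$.
\begin{itemize}
\item The indices $l\le2s$ contribute at most $2s$.
\item For $2s<l\le s^2$ we have $(l-s)b_l\le s\rho$. Thus $b_l/t\le2s^2/l$ and $\log(e+b_l/t)\le2\log(es^2/l)$. These indices contribute at most $\sqrt2\,s\rho/r\le s$.
\item For $l>s^2$ with $b_l>t$ we have $\chi(b_l)\le2b_l^2/(rt)$. These indices contribute at most $2\rho^2/(rt)\le s$.
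\end{itemize}
Next, $\sqrt{\log(e+x)}\le1+x$ gives $\sum_l\chi(\Delta_l)\le\|\Delta\|_1/r+\|\Delta\|_2^2/(rt)\le3\sqrt K\le3As$. The function $\chi$ is nondecreasing in the absolute value of its argument, and $\chi(2x)\le4\chi(x)$. Hence $\sum_l\chi(a_l)\le4(4s+3As)\le30As$.

For (C2), \eqref{eq:D1}, \eqref{eq:diff} and \eqref{eq:oracle} give $\frac1n\sum_i\psi(u_i(a)/r)^2\le17\gamma^2$, and likewise for $u_i^{(j)}(a)$. For small $\gamma$ it follows that
\begin{equation}\label{eq:small}
\#\{i:|u_i(a)|>r/4\}\le\alpha n/2,\qquad\#\{i:|u_i^{(j)}(a)|>r/4\}\le m_0n/2 .
\end{equation}
By \eqref{eq:corr}, at most $4\eta n\le\alpha n/2$ rows have $|\tilde u_i(a)-u_i(a)|>r/4$. This proves (C2).

For (C3), we now know that $a\in\mc R$. Lemma~\ref{lem:contract} applied to $a$ and $a^*$, together with \eqref{eq:Esize}, gives
\begin{equation}\label{eq:step}
\|\tilde T(a)-\beta^*\|_\star\le q\|a-\beta^*\|_2+Cr/A\le\gamma r .
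\end{equation}
If more than $K/2$ entries of $\tilde T(a)-\beta^*$ exceeded $t/4$ in absolute value, the left side would exceed $r/\sqrt{32}$. This is impossible for $\gamma\le1/6$. At most $K/2$ entries of $\beta^*$ exceed $t/4$, so (C3) holds.

The next iterate $a^+=\soft_t(\tilde T(a))$ is therefore $K$-sparse, and $\|a^+-a^*\|_2\le\|\tilde T(a)-\beta^*\|_\star$. By \eqref{eq:step},
\[
\|a^+-\beta^*\|_2\le q\|a-\beta^*\|_2+Cr/A\le\gamma r .
\]
So if $a^0$ is accurate, all iterates are, and $\|a^M-\beta^*\|_2\le q^M\gamma r+Cr/A\le\gamma r/2$. Thus $a^M$ is accurate at scale $r/2$ as well. By \eqref{eq:r0} and \eqref{eq:rhofacts}, $r_0\ge A\rho$ and the zero vector is accurate at scale $r_0$. By induction, for every depth $s$ that it considers, SRP executes Step~3 with an accurate $a$ at a scale satisfying
\begin{equation}\label{eq:last}
A\rho\le r\le\max\{2A\rho,\,2^{-p}r_0\}.
\end{equation}

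\subsubsection{Length}
Consider this scale and this $a$. By \eqref{eq:pz} and Hoeffding's inequality, at least $m_0n$ rows of the second batch have $|x_{ij}|\ge1/2$. By \eqref{eq:small}, at least $m_0n/2$ of them also have $|u_i^{(j)}(a)|\le r/4$. Every summand of $Z_j(b,a)$ is nonincreasing in $b$. Keeping only these rows, we get
\[
|Z_j(b,a)-Z_j(\beta_j^*,a)|\ge\frac{m_0}4\min\Big\{1,\frac{|b-\beta_j^*|}r\Big\}.
\]
For $b\in I_j$, the left side is at most $3A^2(\eps s+\lambda)$, by \eqref{eq:corr} and \eqref{eq:cover}. This is at most $6A^{-2}<m_0/4$. Hence $|b-\beta_j^*|\le12A^2(\eps s+\lambda)r/m_0$.

Now insert \eqref{eq:last} and \eqref{eq:r0}, and minimize over $s$. Depths above $p$ can be ignored, since $\rho_s=\sigma$ for $s\ge p$. For large $C_0$, the length of $I_j$ is thus at most $L$. Finally, $\hat\beta_j$ lies in $I_j$ and between $0$ and $\beta_j^*$, which gives (1) and (2). \qed

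\subsection{Proof of Corollary \ref{cor:match}}

Part (2) is Theorem~\ref{thm:lower}. For part (1), apply Theorem~\ref{thm:upper} with sparsity $k+1$, and let $s\le1/(C_1\eps)$ attain $\tau(\beta,C_1\eps)$. By \eqref{eq:rhofacts}, $\rho_s(\beta^*)\le\rho_s(\beta)+2h$. Also $2^{-p}\nu\le2\sigma+h\le2\rho_s(\beta)+h$. Therefore
\[
L\le3C_0(\eps s+\lambda)(\rho_s(\beta)+h)\le3C_0\big(2C_1^{-1}+C_1^{-1/2}\big)h<h
\]
for large $C_1$. \qed

\section{Conclusion}

Under distributed corruption, the smallest coefficient that can be found is governed by the whole profile of the regressor, through \eqref{eq:rho} and \eqref{eq:tau}. One efficient algorithm attains this threshold with the sample size needed for clean sparse regression. Some questions remain. The converse is proved for Gaussian data and $n_1\ge\log p$; other designs or smaller budgets may allow a lower threshold. We do not claim that the $\ell_2$ bound in Theorem~\ref{thm:upper} is optimal. Both proofs use the independence of the columns, and we have made no attempt to obtain practical constants.

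\appendices

\section{Proof of Lemma \ref{lem:move}}

We first change one coordinate at a time, as in \cite{ddklp}. Write $f'-f=\sum_{a\ne o}(f_a'-f_a)(\mathbf e_a-\mathbf e_o)$, and apply these translations in turn. Two laws that differ by the $a$-th translation have the same projection along $\mathbf e_a-\mathbf e_o$. Couple their conditional laws maximally on each line in this direction. The coupling preserves the sum and changes only the coordinates $a$ and $o$. It does so with probability equal to the total variation distance, which is at most $|f_a-f_a'|(1/\theta_a+1/\theta_o)$. Composing these couplings gives a Markov kernel $\mathsf K$ that takes the density $\mathsf p$ of $U+f$ to the density $\mathsf p'$ of $U+f'$. It has all the required properties except the bound on $\Pb(V\ne V')$.

To obtain that bound as well, we use a version of the filling scheme (cf.\ \cite{rost}). Draw $V\sim\mathsf p$, and stop at once with probability $\min\{1,\mathsf p'/\mathsf p\}(V)$. Otherwise make successive jumps according to $\mathsf K$, stopping upon arrival at $v$ with probability $(1-\mathsf p/\mathsf p')_+(v)$. Let $V'$ be the final position.

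Let $\pi_m$ be the sub-probability law of the starting point of jump number $m+1$. Then $\pi_0=(\mathsf p-\mathsf p')_+$ and $\pi_{m+1}=(\pi_m\mathsf K)\min\{1,\mathsf p/\mathsf p'\}$. If $\sum_{m\le M}\pi_m\le\mathsf p$, then
\[
\sum_{m\le M+1}\pi_m\le(\mathsf p-\mathsf p')_++\min\{\mathsf p,\mathsf p'\}=\mathsf p .
\]
By induction, $\sum_m\pi_m\le\mathsf p$. The expected number of jumps is therefore at most one, so the process stops. Almost surely every jump preserves the sum. The expected number of jumps that change coordinate $a$ is at most the probability of such a change in one step of $\mathsf K$ started from $\mathsf p$.

On the event that a jump occurs, the law of $V'$ is $(\sum_m\pi_m\mathsf K)(1-\mathsf p/\mathsf p')_+\le(\mathsf p'-\mathsf p)_+$. Both sides have mass $\int\pi_0$, so they are equal. Hence $V'$ has density $\min\{\mathsf p,\mathsf p'\}+(\mathsf p'-\mathsf p)_+=\mathsf p'$, and $\Pb(V\ne V')\le\int\pi_0\le\|f-f'\|_\theta$. \qed

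\section{Proof of Lemma \ref{lem:route}}

All sums over $u$ run through powers of two with $b_u>0$. Grouping the indices in \eqref{eq:rho} into the intervals $(u,2u]$ gives $\Gamma\le s\rho_s\le G_s+F_s+sR_s$, where
\[
G_s=\sum_{s\le u\le s^{3/2}}ub_u\sqrt{\log\frac{es^2}u},\qquad
F_s=\sum_{s^{3/2}<u<s^2}ub_u\sqrt{\log\frac{es^2}u},\qquad
R_s^2=\sigma^2+\sum_{u\ge s^2}ub_u^2 .
\]
Call $s\in\mc S$ \emph{remote} if $\max\{F_s,sR_s\}\ge\Gamma/3$. Choose \emph{anchors} greedily. The first is the least remote $s$, and the one after an anchor $t$ is the least remote $s>t^{3/2}$. The \emph{epoch} of $t$ is $\mc S\cap[t,t^{3/2}]$. The epochs are disjoint and contain all remote $s$. We define the loads in three cases; loads not mentioned are zero.

\emph{Case 1: $s$ is in the epoch of $t$, and $F_t\ge\Gamma/3$.} Put the load $\Gamma/F_t\le3$ on each reservoir $(u,t^2/u)$ with $t^{3/2}<u<t^2$. Here $u>s$ and $1<t^2/u<\sqrt t\le\min\{s,\sqrt u\}$, so (a) and (b) hold. The sum in (c) is at most $9\sum_{u<t^2}t\sqrt u\le Ct^2\le Cs^2$. A later anchor $t'$ has $(t')^{3/2}>t^2$. So each $u$ has at most one reservoir of this kind, and it is used in one epoch only. This gives (d) for these reservoirs.

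\emph{Case 2: $s$ is in the epoch of $t$, and $F_t<\Gamma/3$.} Then $\Gamma\le3tR_t$. Put $\mu_s(0)=\Gamma\sigma/R_t^2$, and $\mu_s(u,1)=\Gamma b_u/R_t^2$ for $u\ge t^2$. Properties (a) and (b) hold, and the sum in (c) equals $\Gamma^2/R_t^2\le9t^2$. Since $b_u\le R_t/\sqrt u$, the load on $(u,1)$ is at most $3t/\sqrt u$. These bounds sum to at most $6$ over the anchors $t\le\sqrt u$. This gives (d) for $(u,1)$.

\emph{Case 3: $s$ is in no epoch.} Then $G_s\ge\Gamma/3$. For $u\ge s$ we have $\log(es^2/u)\le2\log(e\sqrt u)$. Hence the reservoirs $(u,\sqrt u)$ with $s\le u\le s^{3/2}$ have total capacity at least $\Gamma/5$. Fill them in increasing order of $u$, each up to load $5$, until (a) holds. Property (b) is clear, and the sum in (c) is at most $25\sum_{u\le s^{3/2}}u^{5/4}\le Cs^2$.

It remains to check (d) for $(u,\sqrt u)$. Its load vanishes unless $s\in[u^{2/3},u]$ and $s$ is in no epoch. An epoch that starts before this interval meets it in an initial segment, and an epoch that starts inside it covers the rest of it. The remaining values of $s$ are therefore consecutive in $\mc S$. Along them the load is nondecreasing, because fewer reservoirs precede $(u,\sqrt u)$ as $s$ grows. So the quantity in (d) is at most $10$. \qed

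\section{Proof of Lemma \ref{lem:design}}

The bound on the entries follows from the sub-Gaussian tail bound and a union bound. Every taper is a convex combination of the functions $\mathbf 1\{|x|<B\}$ with $B\in\{0,1,\dots,np\}$. The left sides of \eqref{eq:D1} and \eqref{eq:D2} are convex in the tapers, so it suffices to treat these indicators.

Fix the supports of $\Delta$ and $z$ and a level $B$ for each index in the support of $\Delta$. Take $1/4$-nets of the two unit spheres, each of size at most $9^{2\bar K}$. The norm of a bilinear or quadratic form is at most twice its largest absolute value on such nets \cite{ver}. The total number of choices of supports, levels and net points is at most $\exp(C\bar K\log(np))\le e^{Cn/A}$.

For each choice, $f_i$ and $\langle\phi_i,z\rangle$ are sums of independent symmetric terms. They are sub-Gaussian with parameters $\kappa$ and $1$, and have variance at most one. Also $\E[\langle\phi_i,z\rangle f_i]=\sum_ld_l\Delta_lz_l$. By Bernstein's inequality, the averages of $f_i^2$, $\langle\phi_i,z\rangle^2$ and $\langle\phi_i,z\rangle f_i$ are within $\delta/2$ of their means, except with probability $6e^{-cn}$. For large $A$, a union bound proves \eqref{eq:D1} and the first part of \eqref{eq:D2}.

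For the second part, $\E\exp(\langle\phi_i,z\rangle^2/4)\le\sqrt2$. So for fixed $z$ and $I$,
\[
\Pb\Big(\sum_{i\in I}\langle\phi_i,z\rangle^2>\delta^2n/2\Big)\le2^{2\alpha n}e^{-\delta^2n/8}.
\]
There are at most $(e/(4\alpha))^{4\alpha n}$ sets $I$. Choose $\alpha$ so that the union bound over $I$ is at most $e^{-\delta^2n/16}$, and then choose $A$ large enough for the union bound over the nets. \qed

\end{document}
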